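# When Is the Window Needed? Determinizing Symbolic Register Transducers under Skip-Till-Any-Match

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic Register Transducers (SRT) recognize complex event patterns that relate several events of a stream. They cannot be determinized in general, and the known remedy is a window. We ask for which relations the window is really needed. We fix a finite set $\Gamma$ of relations on event payloads. Patterns may use these relations without negation and may test event types freely. The task is to detect whether a match ends at the current event.

We show that, under skip-till-any-match, every pattern over $\Gamma$ has a deterministic SRT if and only if $\Gamma$ satisfies a chain condition, which we call *narrowness*. The guards of this SRT are first-order definable from $\Gamma$ and the types. Disequality and polynomial disequations are narrow, whereas equality and order on infinite domains are not. Over a narrow $\Gamma$, iteration is redundant for detection, and a fixed number of registers serves all window sizes. Over any other $\Gamma$, some pattern needs $w-O(1)$ registers for window size $w$. For relations of arity at most two, the worst-case number of registers needed to determinize a pattern of size $s$ is $0$, $2^{2^{\Theta(s)}}$ or infinite. Under strict contiguity or skip-till-next-match, all patterns are determinizable only if $\Gamma$ reduces to unary conditions.

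**Keywords:** Complex Event Processing, Register Automata, Determinization, Selection Strategies

## 1 Introduction

A Complex Event Recognition (CER) system watches a stream of events and reports occurrences of patterns. Many patterns compare events with one another, so an automaton that recognizes them must remember part of its input. Alevizos, Artikis and Paliouras [1] proposed a framework for such patterns. It consists of a language, Symbolic Regular Expressions with Memory and Output (SREMO), and an automaton model, Symbolic Register Transducers (SRT). In this framework the relations between events come from an arbitrary structure, and selection strategies are ordinary operators of the language.

Some applications, such as forecasting, need a deterministic automaton that tells whether a match has just been completed. It is shown in [1] that such an automaton need not exist. The counterexample is a BUY event followed later by a SELL event of the same company. It is also shown that a window restores determinization, with a number of registers that grows with the window.

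The counterexample fixes one relation, equality, and one strategy, skip-till-any-match. Since the framework lets both vary, we can ask: *for which relations, and under which strategies, is the window needed at all?*

Our contributions are the following. They concern finite vocabularies of relations, used without negation, on events whose type is independent of their payload.

- We show that all skip-till-any-match patterns over a vocabulary can be determinized if and only if the vocabulary is *narrow*. This holds for relations of any arity and for arbitrarily nested iteration. The deterministic automaton may use first-order definable guards.
- We show that, over a narrow vocabulary, every skip-till-any-match match contains a match of bounded size. Iteration can thus be eliminated for the purpose of detection.
- We show that the same condition governs the cost of a window of size $w$. Either every such pattern needs $O(1)$ registers, or some pattern needs $w-O(1)$.
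- For relations of arity at most two, we show that determinizing such patterns costs zero, doubly exponentially many or infinitely many registers in the worst case. Disequality falls in the middle case.
- We show that the middle case disappears under strict contiguity and skip-till-next-match.

**Example 1.** Change the counterexample so that the SELL event must concern a *different* company. It now suffices to remember two events: the last BUY, and the last BUY whose company differs from that one. After four events of the stream in Table 1, these are events 4 and 2. Whatever SELL arrives, its most recent partner is one of them. Thus two stored events suffice with any window, or with none.

| index | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| type | BUY | BUY | BUY | BUY | SELL |
| id | 1 | 3 | 2 | 2 | 2 |

*Table 1: A stream of stock ticks.*

Iteration makes the general case harder, because a stored event may then be compared with unboundedly many later ones.

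## 2 Related Work

We discuss automata theory first, then CER, and then the sources of our combinatorial tools.

### 2.1 Determinization of register automata

Register automata [10] are not determinizable, and their universality problem is undecidable [13]. Symbolic register automata [4] inherit these limitations. Clemente, Lasota and Piórkowski [3] study whether a *given* register automaton has a deterministic equivalent, and prove this undecidable already for one register. Havlena et al. [9] determinize a class of register automata into a stronger model, whose registers hold unbounded sets. Frank, Milius and Urbat [7] study automata that use equality without negation.

We instead classify vocabularies, and keep one event per register. To our knowledge, neither this classification nor its special case for disequality was known.

### 2.2 Memory requirements in CER and stream processing

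Pinto and Riveros [15] evaluate a class of automata with equality predicates under windows, with logarithmic update time. Ganardi et al. [8] classify the space needed for regular languages in sliding windows, and name data words as a direction for further work.

The closest result in spirit is that of Arasu et al. [2], who characterize the conjunctive stream queries with arithmetic comparisons that can be evaluated in bounded memory. Their classification is per query, for fixed predicates, and involves neither sequencing nor iteration.

### 2.3 Related techniques beyond CER

Keeping a few partial solutions that stand for all others is the method of representative sets [12]. Koutris et al. [11] apply it to conjunctive queries with disequalities. There, the query bounds the number of constraints that a partial solution must still satisfy. For patterns with iteration, such a bound has to be proved.

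Our staircases are the semi-ladders of Fabiański et al. [6], taken for the complement of a relation. Bounding them is a form of the chain condition that defines equations in model theory [14]. Lemma 1 adapts [6, Lemma 5], and Lemma 2 is a version of the unavoidable submatrix theorem of [5]. The forest of Section 4.2 uses the idea of repeatedly jumping to a last occurrence, as in the rankers of [16]. We prove all the versions that we need.

## 3 Patterns and Vocabularies

### 3.1 Conditions and patterns

An *event* is a pair of a *type*, taken from an infinite set, and a *payload*, taken from a set $D$. Every such pair may occur. As in [1], a register is empty or holds one event, and $\sim$ denotes the event being read.

**Definition 1 (Vocabulary, positive condition).** A *vocabulary* $\Gamma$ is a finite set of relations on $D$. It is *binary* if all arities are at most two. An *atom* is either a relation of $\Gamma$ applied to the payloads of some variables, which may repeat, or a *type atom* $z.\mathit{type}=\mathsf A$ or $z.\mathit{type}\ne\mathsf A$. A *positive condition* is built with $\wedge$ and $\vee$ from $\top$ and from atoms over the registers and $\sim$. An atom that mentions an empty register is false. ◀

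We write $\mathsf A(r)$ for $r.\mathit{type}=\mathsf A$, and $\mathsf A$ for $\mathsf A(\sim)$. In strings, $\mathsf A(a)$ is the event with type $\mathsf A$ and payload $a$. Irrelevant payloads are omitted.

**Definition 2 (Pattern, match).** A *pattern* $e$ is a regular expression whose terminals have the form $\phi$ or $\phi\downarrow r$, with $\phi$ a positive condition. Both consume one event satisfying $\phi$, and the second then stores it in $r$. The language $\mathit{Lang}(e)$ consists of the strings that $e$ can consume, starting with empty registers.

A *match* of $e$ in $S=t_1\cdots t_n$ is a set $M$ of positions such that $\max M=n$ and the subsequence $S[M]$ is in $\mathit{Lang}(e)$. We denote by $\mathit{Any}(e)$ the set of strings that have a match, and by $\mathit{Any}_w(e)$ the set of strings that have a match with $n-\min M+1\le w$. ◀

In the notation of [1], we mark every terminal and put $(\top\uparrow\otimes)^*$ before it. This is the streaming version of $e$, with skip-till-any-match applied to every sequence and iteration. Throughout, $s\ge2$ bounds the number of symbols of $e$, and $k$ bounds its number of registers, where $1\le k\le s$.

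### 3.2 Automata

An SRT has finitely many states and registers, and its registers are initially empty. A transition that reads an event checks a guard and may copy the event to some registers. We ignore outputs, so determinization is *output-agnostic* in the sense of [1]. A deterministic SRT (dSRT) has no $\epsilon$-transitions, and the guards leaving each state are mutually exclusive. By adding a sink state, we assume that it never blocks.

Our lower bounds allow arbitrary relations in the guards of the SRT. Our upper bounds use only guards that are first-order definable, possibly with parameters, from $\Gamma$ and the types.

A *configuration* consists of a state and a valuation of the registers. Two strings are *distinguishable* if some common suffix puts exactly one of them in the language. A dSRT must reach different configurations on such strings. Since registers hold only input events, an SRT with state set $Q$ and $K$ registers can reach at most
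$$|Q|\,(N+1)^K \tag{1}$$
configurations on strings built from $N$ given events.

### 3.3 Narrow vocabularies

**Definition 3 (Staircase, height).** Let $\mathcal F$ be a family of sets. A *staircase* is a sequence $(a_1,F_1),\dots,(a_\ell,F_\ell)$ with $F_i\in\mathcal F$, $a_i\in F_i$, and $a_j\notin F_i$ whenever $j>i$. The *height* of $\mathcal F$ is the supremum of the lengths of its staircases. ◀

If instead $a_j\notin F_i$ whenever $j<i$, we speak of a *reversed staircase*. It is a staircase when read backwards. Intuitively, in a stream $a_1\cdots a_\ell$ each $a_i$ is the most recent event in $F_i$, so none of them can be forgotten.

**Definition 4 (Narrow, wide, monadic).** A *test* of $\Gamma$ is a set of events $\{a:\alpha(a;\bar b)\}$, where $\alpha(x;\bar y)$ is an atom over a relation of $\Gamma$ and $\bar b$ is a tuple of events. The vocabulary is *narrow* if its tests have finite height, and *wide* otherwise.

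Two payloads are *equivalent* for an argument of a relation if exchanging them in that argument never changes the truth value. The vocabulary is *monadic* if every argument of every relation has finitely many equivalence classes. ◀

A monadic vocabulary has finitely many tests. A staircase cannot repeat a set, so monadic vocabularies are narrow. A finite union of narrow vocabularies is also narrow. For narrow $\Gamma$, we let $h\ge1$ bound the height of its tests.

**Example 2.**

- Equality and linear order on an infinite domain are wide.
- Disequality of an attribute is narrow. So is $|x.\mathit{price}-y.\mathit{price}|>c$ for integer prices, since a test excludes at most $2c+1$ prices.
- If payloads are vectors over a field, every polynomial disequation $p(x_1,\dots,x_n)\ne0$ is narrow. A staircase from one atom makes the matrix $(p(a_j;\bar b_i))_{i,j}$ triangular with nonzero diagonal. The rank of this matrix is at most the number of monomials of $p$.

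We need two combinatorial facts. An empty intersection is understood as the whole ground set.

**Lemma 1.** Let $\mathcal F_1,\dots,\mathcal F_j$, with $j\le k$, be families of height at most $h$ on a common ground set. The sets obtained by intersecting at most $n_r$ members of each $\mathcal F_r$ form a family of height at most $\prod_{r=1}^j(1+kn_r)^h$.

*Proof.* See Appendix A.1.

**Lemma 2.** If $\Gamma$ is narrow and not monadic, there are an atom $\alpha(x;\bar y)$ and infinite sequences $(a_i)$ and $(\bar b_i)$ such that $\alpha(a_i;\bar b_j)$ holds exactly when $i\ne j$.

*Proof.* See Appendix A.2.

The negation of this atom is wide. Hence a vocabulary closed under complement is narrow only if it is monadic. The intermediate class becomes visible only when a relation and its negation are treated separately.

## 4 Determinization without Windows

We first bound the size of the matches that have to be considered. We then construct the automaton.

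### 4.1 Elimination of iteration

**Theorem 3.** Let $\Gamma$ be narrow. For every pattern $e$ there is a number $B$, computable from $e$ and $h$, such that every match of $e$ contains a match with at most $B$ positions.

*Proof.* See Appendix A.3.

The natural attempt is to cut a long run at two similar configurations and delete the part in between. For binary vocabularies this works. For higher arities, narrowness controls only one event at a time, while a cut changes several registers at once.

**Example 3.** Let $D=\{1,2,3,4\}\times\mathbb N$. Let $P$ consist of the tuples $((1,p),(2,p'),(3,q),(4,q'))$ such that $p\ne p'$ or $q\ne q'$ or $p=q$. Every nonempty test accepts one of the four copies of $\mathbb N$ with at most one payload removed, so $\{P\}$ is narrow. Yet between pairs $(p,p)$ and $(q,q)$, the relation $P$ is equality.

The proof therefore bridges the deleted part with a new piece of run. Each event of the bridge is borrowed from a different part of the old run.

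Let $e'$ be the sum of the sequences of at most $B$ terminals that $e$ generates. Then $e'$ has no Kleene star, and it detects at the same positions as $e$, under every window and without one. We also obtain the following.

**Corollary 4.** Fix a narrow $\Gamma$ for which satisfiability of quantifier-free formulas is decidable. Given patterns $e_1$ and $e_2$, it is decidable whether $\mathit{Any}(e_1)\subseteq\mathit{Any}(e_2)$.

*Proof.* Take $B$ for $e_1$. The language $\mathit{Any}(e_2)$ is closed under inserting events before the last one. So inclusion holds iff every nonempty string of $\mathit{Lang}(e_1)$ of length at most $B$ lies in $\mathit{Any}(e_2)$. For each length, and each of the finitely many relevant choices of types, the counterexamples are described by a quantifier-free formula on the payloads. ∎

### 4.2 A deterministic streaming automaton

**Theorem 5.** Let $\Gamma$ be narrow. For every pattern $e$ there is a number $K$ such that $\mathit{Any}(e)$ is recognized by a dSRT with $K$ registers. Moreover, each $\mathit{Any}_w(e)$ is recognized by a dSRT with $K$ registers and $O(w^K)$ states.

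*Proof.* See Appendix A.4.

The automaton keeps each event that is the most recent solution of some bounded conjunction of tests. Below each such event, it keeps the events that had this property just before that event arrived, and so on to depth $B$. The resulting forest has bounded size. Windowed detection thus takes $O(1)$ stored events and $O(\log w)$ further bits.

## 5 Wide Vocabularies and Other Selection Strategies

We now show that both narrowness and the choice of strategy are necessary.

### 5.1 Wide vocabularies

**Theorem 6.** Let $\Gamma$ be wide, with maximum arity $\rho$.

1. For some star-free pattern $g_1$ and all $w>\rho$, every dSRT for $\mathit{Any}_w(g_1)$ has at least $w-\rho$ registers.
2. For some star-free pattern $g_2$, no dSRT recognizes $\mathit{Any}(g_2)$.
3. If $\Gamma$ is binary, no SRT recognizes the complement of $\mathit{Any}(g_2)$.
4. If $\Gamma$ is binary, there is a pattern $g_3$ such that $\mathit{Any}(g_3)\neq\mathit{Any}(e')$ for every star-free pattern $e'$.

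*Proof.* See Appendix A.5.

### 5.2 Strict contiguity and skip-till-next-match

Under strict contiguity, the streaming version of $e$ is $\top^*\cdot e$. Under skip-till-next-match [1], a sequence of terminals $e_1,\dots,e_n$ with positive conditions $\phi_1,\dots,\phi_n$ becomes
$$\top^*\cdot e_1\cdot(\neg\phi_2)^*\cdot e_2\cdots(\neg\phi_n)^*\cdot e_n .$$

**Theorem 7.** If $\Gamma$ is monadic, then under each of the three strategies every pattern has a dSRT without registers. If $\Gamma$ is not monadic, then some pattern has no dSRT under strict contiguity, and some sequence has none under skip-till-next-match.

*Proof.* See Appendix A.6.

Skip-till-any-match is the most expensive of these strategies when all matches must be listed [1]. For deterministic detection, it is the only one of the three that accommodates a non-monadic vocabulary.

### 5.3 Summary

A dSRT is complemented by exchanging its final and non-final states. Theorems 3, 5 and 6 therefore give the following characterization.

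**Corollary 8.** For a vocabulary $\Gamma$, the following are equivalent:

1. $\Gamma$ is narrow.
2. For every pattern $e$, some dSRT recognizes $\mathit{Any}(e)$.
3. For every pattern $e$, the languages $\mathit{Any}_w(e)$ have dSRT whose number of registers is bounded independently of $w$.

If $\Gamma$ is binary, these are also equivalent to each of the following:

4. For every pattern $e$, some SRT recognizes the complement of $\mathit{Any}(e)$.
5. For every pattern $e$, there is a star-free pattern $e'$ with $\mathit{Any}(e)=\mathit{Any}(e')$.

## 6 Complexity

The bound of Theorem 3 comes from repeated use of Ramsey's theorem. For binary vocabularies we can find the true order of growth. Constants in this section depend only on $\Gamma$.

**Theorem 9.** If $\Gamma$ is binary and narrow, then $B$ in Theorem 3 and $K$ in Theorem 5 can both be taken to be $s^{2^{O(k)}}$.

*Proof.* See Appendix A.7.

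The automaton behind this bound maintains a set of runs, as the engine of [1] does, and discards redundant runs after each event. For a fixed number of registers, the number of retained runs is polynomial in the size of the pattern and independent of the window.

The double exponential cannot be avoided, unless the vocabulary is monadic.

**Theorem 10.** Let $\Gamma$ be binary, narrow and not monadic. For every $m\ge1$ there is a pattern $e_m$, of size $O(m)$ and with $2m+1$ registers, such that every dSRT for $\mathit{Any}(e_m)$ has at least $2^{2^m}$ registers.

*Proof.* See Appendix A.8.

The pattern consists of $m$ nested iterations. Suppose that an inner iteration can be forced to read $f$ events whose payloads we are free to choose. We use these events to block all shortcuts in an outer iteration with $f$ rounds. About $f^2/2$ free events remain, so each level roughly squares their number.

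**Corollary 11.** Let $\Gamma$ be binary. Let $\mathit{reg}(s)$ be the worst case, over patterns $e$ of size at most $s$, of the least number of registers of a dSRT for $\mathit{Any}(e)$. For large $s$, its value is given by Table 2.

| Vocabulary | Example | $\mathit{reg}(s)$ |
|---|---|---|
| monadic | local filters | $0$ |
| narrow, not monadic | $\ne$ | $2^{2^{\Theta(s)}}$ |
| wide | $=$, $<$ | $\infty$ |

*Table 2: The cost of determinization under skip-till-any-match.*

*Proof.* Combine Theorems 6, 7, 9 and 10, using $k\le s$. ∎

## 7 Discussion and Conclusions

We have determined for which vocabularies a window is needed in order to determinize patterns with positive conditions. Under skip-till-any-match, it is needed exactly when the vocabulary has arbitrarily long staircases. In that case some pattern must store almost its entire window. Otherwise, the number of stored events does not depend on the window.

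Our results concern detection, and iteration remains essential when all matches are to be listed. They also classify vocabularies, so an individual pattern over a wide vocabulary may still be determinizable. Finally, we do not know whether the doubly exponential upper bound extends to all narrow vocabularies of higher arity.

## A Appendix

By treating terminals as letters, we obtain from a pattern $e$ an automaton $A_e$ for $\mathit{Lang}(e)$. It has at most $s+1$ states and no $\epsilon$-transitions, and each of its transitions writes at most one register.

The *used atoms* of a step in a run are the atoms of its guard that are true at that step. There are at most $s$ per step. The positions to which they refer are determined by the sequence of transitions. Since guards are positive, *if we replace events so that all used atoms stay true, the same transitions still form a run.*

Let $\mathcal F_e$ consist of the tests of $\Gamma$ and the sets defined by the type atoms of $e$. For narrow $\Gamma$, its height is at most $h'=h+s$.

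### A.1 Proof of Lemma 1

Let $(a_1,G_1),\dots,(a_\ell,G_\ell)$ be a staircase of such intersections. Suppose that, for each $r$, every $\mathcal F_r$-staircase whose points form a subsequence of $a_1,\dots,a_\ell$ has length at most $h_r$. We prove, by induction on $\sum_r h_r$, that
$$\ell\le\Phi:=\prod_r(1+kn_r)^{h_r}.$$

Every $a_i$ with $i>1$ lies outside one of the sets whose intersection is $G_1$. Assign it to one such set.

Let $F\in\mathcal F_r$ be one of the sets forming $G_1$. Since $a_1\in F$, we have $h_r\ge1$. The pair $(a_1,F)$ can be put in front of any $\mathcal F_r$-staircase on a subsequence of the points assigned to $F$. These points therefore satisfy the hypothesis with $h_r-1$ in place of $h_r$. By induction, there are at most $\Phi/(1+kn_r)$ of them. Hence
$$\ell-1\le\sum_{r=1}^j\frac{n_r}{1+kn_r}\,\Phi<\Phi ,$$
and $\ell\le\Phi$ because $\Phi$ is an integer. If all $h_r$ are zero, no such $F$ exists and $\ell\le1$, which is the base case. ∎

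### A.2 Proof of Lemma 2

Some argument $x$ of some relation has an infinite set of pairwise inequivalent payloads. Write this relation as $\alpha(x;\bar y)$. Choose $\bar b_1$ so that $\alpha(\cdot\,;\bar b_1)$ splits the set into two nonempty parts. Keep an infinite part, choose $a_1$ in the other part, and repeat within the part kept. Then, for all $j>i$, the truth value of $\alpha(a_j;\bar b_i)$ is opposite to that of $\alpha(a_i;\bar b_i)$.

By Ramsey's theorem, we may pass to an infinite subsequence on which the value of $\alpha(a_i;\bar b_i)$ is constant, and so is the value of $\alpha(a_j;\bar b_i)$ for $j<i$.

If the first value were true, we would have an infinite staircase. So it is false, and $\alpha(a_j;\bar b_i)$ holds for $j>i$. If the second value were false, the pairs $(a_{i+1},\alpha(\cdot\,;\bar b_i))$ would give arbitrarily long reversed staircases. So it is true. ∎

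### A.3 Proof of Theorem 3

Call a nonempty $W\in\mathit{Lang}(e)$ *minimal* if no proper subsequence containing its last position is in $\mathit{Lang}(e)$. It suffices to bound the length of minimal strings.

Fix a minimal $W$ and an accepting run of $A_e$ on it. Let $L_j$ be the greatest length of an interval of steps in which at most $j$ distinct registers are written, and set $L_{-1}=0$. Then $L_k=|W|$. For $0\le j\le k$, we bound $L_j$ by a computable function of $e$, $h$ and $\lambda:=L_{j-1}+1$.

**Blocks.** Let $I$ be an interval that writes only to a set $J$ of $j$ registers. The other registers are constant during $I$. By the choice of $\lambda$, any $\lambda$ consecutive steps of $I$ write every register of $J$.

Cut $I$ into blocks of $3\lambda$ steps, ignoring a remainder. The *shape* of a block is its sequence of transitions and used atoms. The number of shapes is bounded in terms of $e$ and $\lambda$. So, if $I$ is long, many blocks have the same shape. We consider only these blocks, numbered in order of occurrence, and denote by $b_i^p$ the $p$-th event of block $i$.

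At a step $p>\lambda$ of a block, every register of $J$ was last written at one of the steps $p-\lambda,\dots,p-1$. The shape determines which one. Hence each used atom of this step mentions only block positions in $[p-\lambda,p]$ and contents of the constant registers. Let $\mathcal A$ be the set of these atoms, over all $p>\lambda$. Each atom of $\mathcal A$ holds in every block. It mentions either only positions $\le2\lambda$, or only positions $>\lambda$.

**Hybrids.** A weakly increasing map $f$ from $\{1,\dots,3\lambda\}$ to block numbers defines the *hybrid* $b^1_{f(1)}\cdots b^{3\lambda}_{f(3\lambda)}$. Its *jump set* is $\{p:f(p)<f(p+1)\}$.

For each $d\le3\lambda$, colour every set of $d$ blocks by the truth values of the atoms of $\mathcal A$ in the hybrids that use exactly these blocks. There is one such hybrid for each jump set of size $d-1$. We apply Ramsey's theorem once for each $d$. If $|I|$ exceeds a computable bound, we obtain a set $\Omega$ of $h'+\lambda+1$ blocks with the following property. For hybrids over $\Omega$, the truth of each atom of $\mathcal A$ depends only on the jump set.

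**Claim.** Every $\alpha\in\mathcal A$ holds for the jump set $\{\lambda,\dots,2\lambda\}$.

Suppose that $\alpha$ mentions only positions $\le2\lambda$. It holds for the jump set $\{2\lambda\}$, because it then sees a single block. Assume that it holds for $\{p,\dots,2\lambda\}$, where $\lambda<p\le2\lambda$. We show that it holds for $\{p-1,\dots,2\lambda\}$.

The positions after $p$ fall into $2\lambda-p+1\le\lambda$ groups between jumps. Take these groups, in order, from the last blocks of $\Omega$. At least $h'+1$ earlier blocks remain. For each remaining block $i$, take the positions before $p$ from block $i$. Let $F_i$ be the set of events that make $\alpha$ true when placed at position $p$.

By assumption, $b_i^p\in F_i$. If $\alpha$ failed for $\{p-1,\dots,2\lambda\}$, then $b_{i'}^p\notin F_i$ for all remaining $i'>i$. In that case $\alpha$ mentions position $p$, so each $F_i$ belongs to $\mathcal F_e$. We would have a staircase of length $h'+1$, which is impossible. Descending to $p=\lambda+1$ proves the claim for $\alpha$.

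If $\alpha$ mentions only positions $>\lambda$, the argument is the mirror image. We start from the jump set $\{\lambda\}$, add jumps from left to right, and obtain a reversed staircase from any failure. This proves the claim.

**Shortening the run.** Choose $f$ over $\Omega$ with jump set $\{\lambda,\dots,2\lambda\}$. This is possible because $|\Omega|\ge\lambda+2$. Form $W'$ from the prefix of $W$ before block $f(1)$, the hybrid, and the suffix after block $f(3\lambda)$. Then $W'$ is a proper subsequence of $W$ that contains its last position.

The original run reads the prefix and the first $\lambda$ events of the hybrid. By the claim, the remaining $2\lambda$ transitions of the shape are enabled. The last $\lambda$ of them read events of block $f(3\lambda)$ and overwrite all of $J$. We thus reach exactly the configuration that the original run had at the end of that block, and the suffix is accepted.

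This contradicts minimality, so $|I|$ is bounded. Induction on $j$ bounds $L_k$. ∎

### A.4 Proof of Theorem 5

Take $B\ge1$ from Theorem 3. Let $\mathcal G$ be the family of intersections of at most $sB$ members of $\mathcal F_e$. By Lemma 1 with a single family and $k=1$, its height is at most $H=(1+sB)^{h'}$.

**The forest.** For a stream $t_1t_2\cdots$, let $\mathit{Last}(n)$ be the set of positions $p\le n$ such that, for some $G\in\mathcal G$, $p$ is the last position up to $n$ whose event lies in $G$. These positions form a staircase, so $|\mathit{Last}(n)|\le H$.

Let $\mathcal T_0(n)$ be the empty forest. For $d>0$, the forest $\mathcal T_d(n)$ has one root for each $p\in\mathit{Last}(n)$, with $\mathcal T_{d-1}(p-1)$ below it. Then $\mathcal T_B(n)$ has at most $H+\dots+H^B$ nodes.

**The forest suffices for detection.** Suppose that a match ends at $n+1$ and starts at or after some position $p$. By Theorem 3, there is such a match $p_1<\dots<p_m=n+1$ with $m\le B$. Among those of this size, choose one that maximizes $\sum_i p_i$, and fix an accepting run on it.

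Let $i<m$. With all other events fixed, the used atoms that mention $p_i$ define a set $G\in\mathcal G$ containing $t_{p_i}$. If an event strictly between $p_i$ and $p_{i+1}$ were in $G$, it could replace $t_{p_i}$ and increase the sum. Hence $p_i\in\mathit{Last}(p_{i+1}-1)$. It follows that $p_1,\dots,p_{m-1}$ all occur in $\mathcal T_B(n)$.

**The forest can be maintained.** We have $n+1\in\mathit{Last}(n+1)\subseteq\mathit{Last}(n)\cup\{n+1\}$. A position $p\in\mathit{Last}(n)$ survives iff some $G\in\mathcal G$ contains $t_p$ and no event at a later position of $\mathit{Last}(n)\cup\{n+1\}$. Indeed, the last position up to $n$ with an event in $G$ always belongs to $\mathit{Last}(n)$, so no other position needs to be inspected.

Survival is thus an existential formula about the stored events and the current one. Surviving roots keep their subtrees. The new root $n+1$ receives $\mathcal T_{B-1}(n)$, which is a truncation of $\mathcal T_B(n)$.

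**The automaton.** We use $K=1+H+\dots+H^B$ registers, so that one is always free for the incoming event. The state records the shape of the forest, the register of each node, the order of the stored positions, and whether a match has just ended. The guards decide which roots survive, and whether the current event forms a match with some stored events. Each combination of outcomes gets one transition.

For a window $w$, the state also records the age of each stored position, capped at $w$. Only matches that fit in the window are then counted. ∎

### A.5 Proof of Theorem 6

There are finitely many atoms over $\Gamma$, up to renaming of variables. So a single atom $\alpha(x;y_1,\dots,y_m)$, with $1\le m<\rho$, has arbitrarily long staircases. In such a staircase, $\alpha(a_i;\bar b_i)$ holds, and $\alpha(a_j;\bar b_i)$ implies $j\le i$.

Write $\langle\mathsf C\rangle$ for the pattern $(\mathsf C_1\downarrow y_1)\cdots(\mathsf C_m\downarrow y_m)$, and $\mathsf C(\bar b)$ for the string with these types and the payloads $\bar b$. Define $\langle\mathsf C'\rangle$ and $\mathsf C'(\bar b)$ likewise, with registers $\bar y'$. All named types are distinct.

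**Part 1.** Let
$$g_1=(\mathsf A\downarrow r)\cdot\langle\mathsf C\rangle\cdot(\mathsf Z\wedge\alpha(r;\bar y)).$$
Put $n=w-m-1$ and take a staircase of length $nN$. Consider the $N^n$ strings $\mathsf A(a_{i_1})\cdots\mathsf A(a_{i_n})$ with $(p-1)N<i_p\le pN$ for each $p$.

Suppose that two of them differ at position $p$, with indices $i_p<i'_p$. Append $p-1$ events of an unused type, followed by $\mathsf C(\bar b_{i_p})\,\mathsf Z$. The window now starts at position $p$. The first string has a match within it. The second has none, since all its $\mathsf A$-events in the window have indices greater than $i_p$.

By (1), $N^n\le|Q|(nN+1)^K$ for all $N$. Hence $K\ge n\ge w-\rho$.

**Part 2.** Let
$$g_2=(\mathsf A\downarrow r)\cdot(\mathsf A'\downarrow r')\cdot\langle\mathsf C\rangle\cdot\langle\mathsf C'\rangle\cdot(\mathsf Z\wedge\alpha(r;\bar y)\wedge\alpha(r';\bar y')).$$
Take a staircase of length $n$. For $I\subseteq\{1,\dots,n\}$, let $u_I$ list the pairs $\mathsf A(a_{n+1-i})\,\mathsf A'(a_i)$ for $i\in I$, in increasing order. Let $v_j=\mathsf C(\bar b_{n+1-j})\,\mathsf C'(\bar b_j)$.

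A match in $u_Iv_j\mathsf Z$ takes its $\mathsf A$-event from some pair $i$, and its $\mathsf A'$-event from a pair $i'\ge i$. The first atom forces $i\ge j$, and the second forces $i'\le j$. So $i=i'=j$. Conversely, pair $j$ gives a match whenever it is present.

Thus $u_Iv_j\mathsf Z\in\mathit{Any}(g_2)$ iff $j\in I$. We have $2^n$ pairwise distinguishable strings over $2n$ events, which contradicts (1) for large $n$.

**Part 3.** Now $m=1$. Let $v_J$ list the strings $v_j$ for $j\in J$, in decreasing order. A match in $u_Iv_J\mathsf Z$ takes its $\mathsf C$-event from some $v_j$, and its $\mathsf C'$-event from some $v_{j'}$ with $j'\le j$. As before, $j\le i\le i'\le j'$, so all four indices coincide. Hence a match exists iff $I\cap J\ne\emptyset$.

Suppose that an SRT recognizes the complement of $\mathit{Any}(g_2)$. For each $I$, choose an accepting run on $u_Iv_{\bar I}\mathsf Z$, where $\bar I$ is the complement of $I$. If the runs for $I$ and $I'$ are in the same configuration after $u_I$ and $u_{I'}$, we can exchange their suffixes. This gives $I\subseteq I'$ and $I'\subseteq I$. So $2^n$ configurations occur, which again contradicts (1).

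**Part 4.** Let
$$g_3=(\mathsf O\downarrow r)\cdot\big((\mathsf A\downarrow r')\cdot(\mathsf Y\wedge\alpha(r;\sim))\cdot(\mathsf A\downarrow r)\cdot(\mathsf Y\wedge\alpha(r';\sim))\big)^*\cdot(\mathsf Z\wedge\alpha(r;\sim)).$$
It accepts the suitably typed strings $x_0\,x_1y_0\,x_2y_1\cdots x_{2p}y_{2p-1}\,y_{2p}$ in which $\alpha(x_i;y_i)$ holds for all $i$. Take a reversed staircase, so that $\alpha(a_j;b_i)$ implies $j\ge i$. Then $g_3$ accepts
$$W=\mathsf O(a_0)\;\mathsf A(a_1)\mathsf Y(b_0)\;\cdots\;\mathsf A(a_{2n})\mathsf Y(b_{2n-1})\;\mathsf Z(b_{2n}).$$

Consider any match in $W$. Its event $y_{2p}$ is $\mathsf Z(b_{2n})$, so $x_{2p}$ is $\mathsf A(a_{2n})$. We proceed backwards. Suppose that $x_i$ is $\mathsf A(a_j)$, and that the event two places after it in the match is $\mathsf A(a_{j+1})$, or $\mathsf Z$ if $j=2n$. Then $y_{i-1}$, which lies between them, is $\mathsf Y(b_{j-1})$. The event $x_{i-1}$ precedes $x_i$ and has index at least $j-1$, so it carries $a_{j-1}$. By induction, the match is all of $W$.

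The matches of a star-free pattern $e'$ have bounded size. If $\mathit{Any}(e')=\mathit{Any}(g_3)$, then a bounded subsequence of $W$ ending in its last event would lie in $\mathit{Any}(g_3)$. This is false for large $n$. ∎

### A.6 Proof of Theorem 7

**Monadic vocabularies.** The truth of every atom of a pattern depends only on the classes of its arguments, in a finite partition of the events. We keep the class of each register, or its emptiness, in the state. The result is a finite automaton over these classes, to which the subset construction applies. Negated conditions cause no difficulty.

**Wide vocabularies.** Inserting $\top^*$ between the terminals of $g_2$ gives a pattern whose streaming language under strict contiguity is $\mathit{Any}(g_2)$. This language has no dSRT.

Under skip-till-next-match, the terminals of $g_2$ still accept $u_Iv_j\mathsf Z$ iff $j\in I$. Indeed, no new matches arise, and the match through pair $j$ always takes the next event of the required type. So the counting argument of Part 2 applies.

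**Narrow, non-monadic vocabularies.** Take $\alpha$, $a_i$ and $\bar b_i$ from Lemma 2, with the notation $\langle\mathsf C\rangle$ as above. For $I\subseteq\{1,\dots,n\}$, let $u_I$ now list the events $\mathsf A(a_i)$ with $i\in I$.

Under strict contiguity, consider
$$(\mathsf A\downarrow r)\cdot\top^*\cdot\mathsf O\cdot\big(\langle\mathsf C\rangle\cdot(\mathsf Y\wedge\alpha(r;\bar y))\big)^*\cdot\mathsf Z .$$
Append to $u_I$ the event $\mathsf O$, then the strings $\mathsf C(\bar b_j)\mathsf Y$ for all $j\in J$, and then $\mathsf Z$. The result is accepted iff $I\not\subseteq J$.

Under skip-till-next-match, consider the sequence formed by $\mathsf A\downarrow r$, the terminals of $\langle\mathsf C\rangle$, and $(\mathsf Y\wedge\alpha(r;\bar y))\vee\mathsf Z$. On $u_I\,\mathsf C(\bar b_j)\,\mathsf Y\,\mathsf Z$, a run can skip $\mathsf Y$ exactly when $\alpha$ fails. So this string is accepted iff $j\in I$.

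In both cases the $2^n$ strings $u_I$ are pairwise distinguishable, and (1) rules out a dSRT. ∎

### A.7 Proof of Theorem 9

The *profile* of a configuration of $A_e$ records:

- the state;
- for each register, whether it is empty and which type mentioned in $e$, if any, it has;
- the atoms over $\Gamma$ that hold among the registers.

There are at most $\Pi=(s+1)(s+2)^k2^{|\Gamma|k^2}$ profiles.

A *box* is a set of valuations defined by requiring individual registers to pass tests of $\Gamma$. The requirements on one register form a family of height at most $h$, so Lemma 1 applies to boxes.

**Observation.** Let a run accept a string $X$ from a configuration $(q,v)$. Let $\lambda_r$ be the number of its steps up to and including the first write to $r$, or $|X|$ if there is no such write. Then there is a box containing $v$, with at most $s\lambda_r$ tests on each register $r$, such that $X$ is accepted from every configuration of the same profile whose valuation lies in the box.

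Indeed, a used atom that mentions only events of $X$ is unaffected by the change of valuation. One that mentions only initial register contents is decided by the profile. Since $\Gamma$ is binary, any other used atom relates the initial content of one register to one event of $X$. It is therefore a test on that register.

**Bounding $B$.** We use $W$, $L_j$, $I$ and $J$ as in Appendix A.3. A *cut* is the point just before a step. Consider the cuts that are followed by at least $L_{j-1}+1$ steps, all in $I$. There are at least $|I|-L_{j-1}$ of them.

After each such cut, all registers of $J$ are written within $I$. Let $r_1,\dots,r_j$ be the order of their first writes. Only $i-1$ registers are written before $r_i$, so $\lambda_{r_i}\le L_{i-1}+1$.

Group the cuts by this order and by their profile. There are at most $k!\,\Pi$ groups. For a cut $c$, let $v_c$ be its valuation, and let $G_c$ be the box that the observation gives for the rest of the run. We drop from $G_c$ the tests on registers outside $J$, since all the valuations $v_c$ agree on these registers.

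We have $v_c\in G_c$. If $c<c'$ are in the same group, then $v_c\notin G_{c'}$, since otherwise the steps between them could be deleted. Each group is therefore a reversed staircase.

Put $\beta_i=1+ks(L_i+1)$ and $\gamma_j=\beta_0\cdots\beta_{j-1}$, with $\gamma_0=1$. Lemma 1 gives
$$L_j\le L_{j-1}+k!\,\Pi\,\gamma_j^{\,h}.$$
Since $L_{j-1}+1\le\gamma_j$, we get $\beta_j\le C\gamma_j^{\,h}$, where $C=3ks\,k!\,\Pi=s^{O(k^2)}$. Thus $\gamma_{j+1}\le C\gamma_j^{\,h+1}$, and by induction $\gamma_j\le C^{(h+2)^j}$. Hence
$$|W|=L_k\le\gamma_{k+1}\le s^{2^{O(k)}}.$$

**Bounding $K$.** A *partial run* is a run of $A_e$, from the initial configuration, on a subsequence of the input of length $\ell$, where $1\le\ell<B$. We record its length, its starting position and its last configuration. We retain a set of partial runs that satisfies the following invariant.

> If a partial run of length $\ell$ can be completed to an accepting run by a nonempty string $X$ with $|X|\le B-\ell$, then so can a retained partial run of length $\ell$ that starts no earlier.

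By Theorem 3, the retained runs and the initial configuration determine whether the next event ends a match. They also determine the latest start of such a match.

On reading an event $t$, we form a set of *candidates*. These are the retained runs, their extensions by $t$, and the runs on $t$ alone, keeping only lengths below $B$. The candidates satisfy the invariant. This is immediate for a partial run that does not use $t$, or that consists of $t$ alone. For a longer partial run ending in $t$, apply the old invariant to its predecessor and the string $tX$.

Next, group the candidates by length and profile. Sort each group by starting position, breaking ties by a fixed rule. Retain a candidate iff it is the last member of its group that lies in some box with at most $sB$ tests per register. If $X$ completes a candidate, then by the observation it also completes the last member of the group in the corresponding box. So the invariant is preserved.

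The retained members of a group form a staircase. By Lemma 1, at most
$$B\,\Pi\,(1+ksB)^{kh}=s^{2^{O(k)}}$$
runs are retained, and each holds at most $k$ events.

As in Appendix A.4, we keep these events in registers, with one more register for the incoming event. The state records the lengths and states of the runs, their pointers to the registers, and the order of their starts. For a window $w$, it also records the age of each start, capped at $w$. All decisions are Boolean combinations of existential formulas. ∎

### A.8 Proof of Theorem 10

By Lemma 2, we have payloads such that $\alpha(a_i;b_j)$ holds iff $i\ne j$. We call the indices *values*, and split them into infinite disjoint sets, the values of *levels* $0,\dots,m$. Within each level we name the values $0,1,2,\dots$.

In this proof, $\mathsf X(i)$ is the event of type $\mathsf X$ with payload $a_i$. A *probe* of value $j$ is the event of type $\mathsf Y$ with payload $b_j$. A probe satisfies $\alpha(r;\sim)$ iff its value differs from the value held in $r$.

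**The pattern.** The registers are $z$, and $r_d,r'_d$ for each level $d=1,\dots,m$. Let $\pi=\mathsf Y\wedge\bigwedge_r\alpha(r;\sim)$, where $r$ ranges over all registers. Let $\psi_d=\mathsf M_d\vee\mathsf F_d$, and define
$$
\begin{aligned}
E_0&=\pi\cdot\pi\cdot\pi\cdot\pi,\\
E_d&=(\mathsf O_d\downarrow r_d)\cdot(\mathsf O_d\downarrow r'_d)\cdot\Big(\big((\psi_d\downarrow r_d)+(\psi_d\downarrow r'_d)\big)\cdot E_{d-1}\Big)^*\cdot\big(\mathsf C_d\wedge\mathsf F_d(r_d)\big),\\
e_m&=(\mathsf Z\downarrow z)\cdot E_m .
\end{aligned}
$$
Each $E_{d-1}$ occurs once in $E_d$, so $e_m$ has size $O(m)$.

**The strings.** We define templates $W_d$ with $f_d$ *blanks*, which are probes whose values are not yet chosen. The template $W_0$ consists of four blanks. Writing $f=f_{d-1}$ and using values of level $d$, let
$$W_d=\mathsf O_d(0)\,\mathsf O_d(0)\;\mathsf M_d(1)\,W^{(1)}\cdots\mathsf M_d(f-1)\,W^{(f-1)}\;\mathsf F_d(f)\,W^{(f)}\;\mathsf C_d .$$
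Here $W^{(i)}$ is a copy of $W_{d-1}$ in which $i-1$ blanks are filled with the level-$d$ values $0,\dots,i-2$. We call the event just before $W^{(i)}$ *header $i$*.

The number of remaining blanks is $f_d=f(f+1)/2$. So $f_d/2\ge(f_{d-1}/2)^2$, and $f_m\ge2^{2^m}$.

**Claim 1.** Fill the blanks of $W_d$ with values outside levels $1,\dots,d$. Suppose that every register outside these levels holds a value that is outside these levels and is not used in the filling. Then $E_d$ accepts $W_d$.

For $d=0$, all four probes satisfy $\pi$. For $d>0$, write the headers alternately to $r_d$ and $r'_d$, so that header $f$ goes to $r_d$. During $W^{(i)}$, these two registers hold $i-1$ and $i$. The level-$d$ values probed there are $0,\dots,i-2$. So the induction hypothesis applies to each $W^{(i)}$. The final guard holds because $r_d$ contains header $f$.

**Claim 2.** However the blanks are filled, and from any valuation, $E_d$ accepts no proper subsequence of $W_d$.

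For $d=0$, the pattern needs four events. Let $d>0$, and consider an accepted subsequence. Every terminal tests a type, and the types of level $d$ occur in neither $E_{d-1}$ nor $W_{d-1}$. So both $\mathsf O_d$-events and $\mathsf C_d$ are used. The final guard forces header $f$ to be used.

Suppose that headers $i,\dots,f$ are used. The round of the iteration that begins with header $i$ then matches $E_{d-1}$ inside $W^{(i)}$. By induction on $d$, it uses all of $W^{(i)}$.

During this round, $r_d$ and $r'_d$ hold level-$d$ values that are at most $i$, and exactly one of them holds $i$. The probes of $W^{(i)}$ exclude the values $0,\dots,i-2$. So the other register holds $i-1$. If $i\ge2$, this means that header $i-1$ is used. Descending to $i=1$ proves the claim.

**Counting.** For a set $I$ of $f_m$ values of level $0$, let $u_I$ list the events $\mathsf Z(i)$ with $i\in I$. Let $W_m[I]$ be $W_m$ with its blanks filled by all the elements of $I$.

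By Claim 2, a match in $u_I\,W_m[I']$ uses every probe, so the value stored in $z$ lies in $I\setminus I'$. By Claim 1, every value in $I\setminus I'$ yields a match. Hence
$$u_I\,W_m[I']\in\mathit{Any}(e_m)\iff I\ne I'.$$

The strings $u_I$ are thus pairwise distinguishable. Restricting to $N$ values of level $0$ and applying (1), we get $\binom N{f_m}\le|Q|(N+1)^K$ for all $N$. Therefore $K\ge f_m\ge2^{2^m}$. ∎
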